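# ON UNIFORM STABILITY IN RISK AVERSE STOCHASTIC BILEVEL PROGRAMMING WITH MIXED-INTEGER QUADRATIC LOWER LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean risk bilevel programs are studied for quadratic lower level problems that may be nonconvex, mixed-integer and not uniquely solvable. The matrices are fixed, and rational if integer variables occur. Cost vector and right-hand side depend on the leader's decision and on chance. For data of polynomial growth and quadratic or Hölder-type upper level objectives, finiteness of the leader's outcome is shown to imply the growth condition behind weak continuity. Suppose in addition that the lower level data are affine in the random vector and that the upper level data satisfy suitable continuity conditions. Then the objective is stable under uniformly integrating perturbations of any measure that vanishes on quadrics, uniformly on bounded sets of decisions, even if it is discontinuous in the decision. For perturbations in the whole space this condition is exact: at any other measure, and for every nonconstant convex, monotone and law-invariant risk functional, some model has a discontinuous optimal value. For convex continuous and for purely integer lower levels, hyperplanes take the place of quadrics.

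**Key words.** Stochastic bilevel programming, mean risk models, mixed-integer quadratic programming, weak convergence, stability

**AMS subject classifications.** 90C15, 90C31, 90C11, 90C20

## 1. Introduction

In a stochastic bilevel problem, a leader commits to a decision, a random vector is revealed, and a follower reacts by solving an optimization problem. The leader's outcome depends on the follower's optimal solutions and may jump whenever the follower is indifferent between two reactions. Since the distribution of the random vector is rarely known exactly, one wants to know whether small errors in it have a small effect on the leader's problem.

For mean risk models, Claus [3] proves joint continuity of the objective in the decision and the measure, building on the approach of [6]. His two theorems concern continuous quadratic lower level problems that are either uniquely solvable, or convex with a fixed cost vector. Both assume that the discontinuities of the outcome form a null set at the decision in question. Linear followers with random right-hand side are treated in [2], where the outcome is Lipschitz continuous. For linear followers with random costs, continuity and existence of solutions are addressed in [4] and [5]. Other recent works obtain stability by reformulating or relaxing the problem ([11], [15]), or treat discontinuous integrands under independent sampling ([8]).

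Joint continuity cannot be expected in general. In pricing models, an optimal price often makes the follower indifferent with positive probability, so that the objective jumps precisely at the solution (Example 1). The present work removes the structural restrictions of [3] and then dispenses with joint continuity. The matrices are fixed throughout, and rational in the presence of integer variables. The upper level objective is quadratic or of the type considered in [3].

- Theorem 1 extends both theorems of [3], with the same moment order, to every quadratic lower level problem for which the leader's outcome is finite. Neither convexity nor uniqueness is needed, costs may be random, and variables may be integer.
- Theorem 2, the main result, replaces the null set assumption by a condition on the measure and yields stability uniformly on bounded sets of decisions. It requires that the lower level data, as functions of the random vector, belong to a fixed finite-dimensional space, and that the upper level data satisfy continuity conditions. No continuity in the decision is assumed.
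- Theorem 3 shows that the condition on the measure is also necessary for stability of the whole model class. For affine data on $\mathbb R^s$, subject to the moment assumptions, this gives the following classification. It is the same for all nonconstant risk functionals of Section 3 and for both the optimistic and the pessimistic approach.

| Lower level problems | All optimal values are stable at $\mu$ if and only if $\mu$ vanishes on all |
|---|---|
| continuous, convex quadratic | hyperplanes |
| purely integer, quadratic | hyperplanes |
| continuous, arbitrary quadratic | quadrics |
| mixed-integer, linear or quadratic | quadrics |

Two ideas are taken from other areas. The treatment of recession directions in Section 4 adapts the argument by which Del Pia, Dey and Molinaro [7] bound the encoding length of one solution of a mixed-integer quadratic program. Here it is used to describe the entire solution set for real parameters. Uniformity in weak convergence goes back to Ranga Rao [9] and to Billingsley and Topsøe [1]. Discrepancies over polyhedra play a related role for two-stage programs with integer recourse ([14], [10]), where only the optimal value of the second stage matters.

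Sections 2 and 3 introduce the model and the risk functionals. Section 4 establishes the growth condition, Section 5 proves uniform stability and its converse, and Section 6 draws conclusions for optimal values and solutions.

## 2. Setting

Let $X\subseteq\mathbb R^n$ be nonempty, let $\Xi\subseteq\mathbb R^s$ be a nonempty Borel set with its relative topology, and put $Y=\mathbb Z^{m_1}\times\mathbb R^{m_2}$, $m=m_1+m_2$. Fix $A\in\mathbb R^{k\times m}$ and a symmetric matrix $D\in\mathbb R^{m\times m}$. For $\theta=(j,h)\in\mathbb R^m\times\mathbb R^k$, define
$$u_j(y)=y^\top Dy+j^\top y,\qquad \Phi(h)=\{y\in Y\mid Ay\le h\},\qquad C(\theta)=\operatorname{argmin}\{u_j(y)\mid y\in\Phi(h)\}.$$
Given $q:\mathbb R^m\to\mathbb R$ and $d\in\mathbb R^m$, let
$$F(\theta,d)=\inf\{q(y)+d^\top y\mid y\in C(\theta)\}\tag{1}$$
in the optimistic approach. In the pessimistic approach the infimum is replaced by the supremum. For a decision $x\in X$ and a realization $z\in\Xi$, the leader's outcome is
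$$f(x,z)=c(x,z)+F\big(\theta(x,z),d(x,z)\big),\qquad \theta(x,z)=\big(j(x,z),h(x,z)\big),$$
with given mappings $c,d,j,h$ on $X\times\Xi$. The upper level objective is of one of two types:

- **(L1)** $d=0$, and there are $\gamma_q,L_q,C_q>0$ with $|q(y)-q(y')|\le L_q\|y-y'\|^{\gamma_q}+C_q$ for all $y,y'$.
- **(L2)** $q(y)=y^\top Ey$ for a symmetric matrix $E$.

The following assumptions are in force throughout, together with (L1) or (L2).

- **(A1)** If $m_1>0$, then $A$, $D$ and, under (L2), $E$ are rational.
- **(A2)** There are $\gamma_c,\gamma_{j,h}>0$ and $\gamma_d\ge0$ such that, for every bounded $B\subseteq X$, some constant $K_B$ satisfies, on $B\times\Xi$,
$$|c|\le K_B(1+\|z\|^{\gamma_c}),\qquad \|\theta\|\le K_B(1+\|z\|^{\gamma_{j,h}}),\qquad \|d\|\le K_B(1+\|z\|^{\gamma_d}).$$
- **(A3)** $f$ is real-valued, and $f(x,\cdot)$ is Borel measurable for every $x\in X$.

Set
$$\gamma=\begin{cases}\max\{\gamma_c,\ \gamma_q\gamma_{j,h}\}&\text{under (L1)},\\ \max\{\gamma_c,\ \gamma_d+\gamma_{j,h}\}&\text{under (L2) with }E=0,\\ \max\{\gamma_c,\ 2\gamma_d,\ 2\gamma_{j,h}\}&\text{under (L2) with }E\ne0.\end{cases}$$

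**Remark 1.** The models of [3] satisfy $m_1=0$, $\Xi=\mathbb R^s$ and (L1). Applying (L1) along steps of length at most one shows that $q$ then grows at most linearly. Quadratic objectives and revenue terms such as $x^\top y$ require (L2).

Both (L1) and (L2) are preserved when $q$ and $d$ change sign. Bounds on $|F|$ and continuity properties of $F$ therefore only have to be proved for the infimum in (1).

## 3. Mean risk objective functions

Fix $1\le p<\infty$ and an atomless probability space $(\Omega,\mathcal F,\mathbb P)$. As in [3] and [6], let $\rho:L^p(\Omega,\mathcal F,\mathbb P)\to\mathbb R$ be convex, nondecreasing and law-invariant. Every such functional is norm continuous ([12, Proposition 3.1]). For a law $\alpha$ on $\mathbb R$ with finite $p$-th moment, let $\mathcal R(\alpha)$ be the value of $\rho$ at any random variable with law $\alpha$. The mean risk objective is
$$Q(x,\nu)=\mathcal R\big(\nu\circ f(x,\cdot)^{-1}\big).$$

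Let $\mathcal M^r$ be the set of Borel probability measures on $\Xi$ with finite moments of order $r$, equipped with the metrizable topology of weak convergence. A set $\mathcal M\subseteq\mathcal M^r$ is *locally uniformly $\|\cdot\|^r$-integrating* if each of its elements has a neighborhood $\mathcal N$ with
$$\lim_{a\to\infty}\ \sup_{\nu\in\mathcal N\cap\mathcal M}\int_{\{\|z\|>a\}}\|z\|^r\,\nu(dz)=0.$$
From now on, $\mathcal M\subseteq\mathcal M^{\gamma p}$ denotes a locally uniformly $\|\cdot\|^{\gamma p}$-integrating set.

The next lemma is a variant of the continuity principle of [6] in which the integrands need not converge.

**Lemma 1.** *Let $\nu_l\to\mu$ in $\mathcal M$. Let $f_l,\tilde f_l:\Xi\to\mathbb R$ be Borel functions bounded in absolute value by a common multiple of $1+\|z\|^\gamma$. Suppose that, for $\mu$-almost every $z$,*
$$f_l(z_l)-\tilde f_l(z)\to0\quad\text{whenever } z_l\to z\text{ in }\Xi.$$
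*Then $\mathcal R(\nu_l\circ f_l^{-1})-\mathcal R(\mu\circ\tilde f_l^{-1})\to0$.*

*Proof.* By Skorokhod's representation theorem there are random vectors $Z_l\to Z$ almost surely, with laws $\nu_l$ and $\mu$. The variables $\|Z_l\|^{\gamma p}$ are uniformly integrable, so Vitali's theorem gives $f_l(Z_l)-\tilde f_l(Z)\to0$ in $L^p$.

Let $\chi_l$ and $\tilde\chi_l$ be the quantile functions of $f_l(Z_l)$ and $\tilde f_l(Z)$. The monotone coupling minimizes the $L^p$-distance, so $\chi_l-\tilde\chi_l\to0$ in $L^p(0,1)$. The functions $\tilde\chi_l$ are monotone and have uniformly integrable $p$-th powers. By the theorems of Helly and Vitali, every subsequence has a further subsequence along which $\tilde\chi_l$, and hence $\chi_l$, converges in $L^p(0,1)$ to some $\chi$.

Let $U$ be a random variable on $\Omega$ that is uniform on $(0,1)$. Along this subsequence, both $\rho(\chi_l(U))$ and $\rho(\tilde\chi_l(U))$ tend to $\rho(\chi(U))$. This proves the assertion. ∎

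## 4. Mixed-integer quadratic lower level problem

Let $K=\{r\in\mathbb R^m\mid Ar\le0\}$. Fix finitely many generators of this cone, chosen integral if $m_1>0$. Put $\Lambda=\mathbb N_0$ if $m_1>0$ and $\Lambda=[0,\infty)$ otherwise. For a finite set $S$, write
$$\langle S\rangle=\Big\{\sum_{g\in S}\lambda_g g\ \Big|\ \lambda_g\in\Lambda\Big\},\qquad \langle\emptyset\rangle=\{0\}.$$
The letter $\kappa$ denotes constants that depend only on $A$, $D$, $Y$ and $q$, and may change from line to line.

The first lemma is a version of [7, Lemma 7].

**Lemma 2.** *Suppose that $r^\top Dr\ge0$ on $K$. There are $\varepsilon>0$ and a finite set $S_0\subset K$, integral if $m_1>0$, with $g^\top Dg=0$ for all $g\in S_0$, such that every $r\in K$ has a representation*
$$r=r^++\sum_{g\in S_0}\lambda_g g,\qquad \lambda_g\ge0,\quad r^+\in K,\quad (r^+)^\top Dr^+\ge\varepsilon\|r^+\|^2.$$

*Proof.* The statement is proved, by induction on $t$, for all $r$ in the cone spanned by any $t$ of the generators, say $r_1,\dots,r_t$. The case $t=0$ is trivial. Let $M=(r_i^\top Dr_{i'})_{i,i'\le t}$, so that $\lambda^\top M\lambda\ge0$ for $\lambda\ge0$. If this form is positive on the unit simplex, compactness gives the claim with $S_0=\emptyset$.

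Otherwise the form has a zero $\lambda^*\ge0$ with nonempty support $I$. As $\lambda^*$ minimizes the form over the orthant, $M_{II}\lambda_I^*=0$. If $m_1>0$, this is a rational linear system with a positive solution, so $\lambda^*$ can be taken integral. Put $g=\sum_i\lambda_i^*r_i$. Then $g^\top Dg=0$.

Given $\lambda\ge0$, subtract the largest multiple of $\lambda^*$ that preserves nonnegativity. One coordinate becomes zero, and hence
$$\operatorname{cone}\{r_1,\dots,r_t\}=\bigcup_{i\le t}\big(\mathbb R_+g+\operatorname{cone}\{r_{i'}\mid i'\ne i\}\big).$$
Apply the induction hypothesis to the $t$ smaller cones, take the union of their sets $S_0$ and $\{g\}$, and use the least $\varepsilon$. ∎

**Proposition 1.** *There are $\kappa_0>0$ and a finite set $S_0\subset K$, integral if $m_1>0$, both depending only on $A,D,Y$, with the following property. If $\Phi(h)\neq\emptyset$ and $u_j$ is bounded below on $\Phi(h)$, then $C(\theta)\ne\emptyset$. Moreover, for every $y\in C(\theta)$ there are $v$ and $S\subseteq S_0$ such that*
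$$y\in v+\langle S\rangle\subseteq C(\theta),\qquad \|v\|\le\kappa_0(1+\|\theta\|),\tag{2}$$
$$g^\top Dg'=0\quad\text{and}\quad(2Dv+j)^\top g=0\qquad\text{for all }g,g'\in S.\tag{3}$$

*Proof.* Fix such a $\theta$; if none exists, there is nothing to prove. For $y\in\Phi(h)$ and $r\in K\cap Y$, the values $u_j(y+tr)$, $t\in\mathbb N$, are bounded below. Thus $r^\top Dr\ge0$. Positive multiples of such $r$ are dense in $K$, so Lemma 2 applies. Let $S_0$ and $\varepsilon$ be as given there.

For $v\in\Phi(h)$ and $\lambda_g\in\Lambda$, the point $v+\sum_g\lambda_g g$ lies in $\Phi(h)$, and
$$u_j\Big(v+\sum_{g\in S_0}\lambda_g g\Big)=u_j(v)+\sum_g\lambda_g(2Dv+j)^\top g+\sum_{g,g'}\lambda_g\lambda_{g'}\,g^\top Dg'.\tag{4}$$
Every term in the two sums is nonnegative. Indeed, $2g^\top Dg'=(g+g')^\top D(g+g')\ge0$, and $(2Dv+j)^\top g<0$ would make $u_j(v+tg)$ unbounded below.

The polyhedron $\{Ay\le h\}$ is the sum of $K$ and the convex hull of one point from each minimal face ([13, Chapter 8]). A minimal face has the form $\{A_Iy=h_I\}$ and contains $A_I^+h_I$, where $A_I^+$ is the pseudoinverse. Hence every $y\in\Phi(h)$ can be written as
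$$y=b+r,\qquad Ab\le h,\quad\|b\|\le\kappa\|h\|,\quad r\in K.$$
Express $r$ through the generators of $K$ and remove the integer parts of the coefficients. This gives a point $y^0\in\Phi(h)$ with $\|y^0\|\le\kappa(1+\|h\|)$. In particular, $u_j(y^0)\le\kappa(1+\|\theta\|)^2$.

Now take any $y=b+r\in\Phi(h)$ with $u_j(y)\le u_j(y^0)$. Decompose $r$ by Lemma 2 and set
$$v=y-\sum_g\lfloor\lambda_g\rfloor g=b+r^++\sum_g(\lambda_g-\lfloor\lambda_g\rfloor)g.$$
The first expression shows $v\in Y$. The second shows $Av\le h$ and $\|v-r^+\|\le\kappa(1+\|h\|)$. Together with (4), this yields
$$\varepsilon\|r^+\|^2-\kappa(1+\|\theta\|)\|r^+\|-\kappa(1+\|\theta\|)^2\le u_j(v)\le u_j(y)\le\kappa(1+\|\theta\|)^2.$$
Consequently $\|v\|\le\kappa_0(1+\|\theta\|)$. The infimum of $u_j$ can thus be taken over a compact subset of $\Phi(h)$ and is attained.

If $y$ is optimal, then so is $v$, and all terms in the sums of (4), with coefficients $\lfloor\lambda_g\rfloor$, vanish. This gives (3) for $S=\{g\mid\lfloor\lambda_g\rfloor>0\}$. Another application of (4) gives (2). ∎

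**Proposition 2.** *Let $F(\theta,d)$ be finite.*

1. *Under (L1), $|F(\theta,0)|\le\kappa(1+\|\theta\|^{\gamma_q})$.*
2. *Under (L2), the extremum in (1) is attained at a point of norm at most $\kappa(1+\|\theta\|+\|d\|)$. If $E=0$, the bound $\kappa(1+\|\theta\|)$ holds.*

*Proof.* Take any $y\in C(\theta)$, with $v$ and $S$ as in (2).

1. Consider those subsets $S'\subseteq S_0$ for which $q$ is bounded below on $\langle S'\rangle$. The empty set is one of them. Let $\beta\in\mathbb R$ be the least of the corresponding finitely many infima. With $\eta=L_q\|v\|^{\gamma_q}+C_q$, one has $|q(v+w)-q(w)|\le\eta$ for all $w$. Since $q$ is bounded below on $v+\langle S\rangle\subseteq C(\theta)$, it is bounded below on $\langle S\rangle$. Therefore
$$q(y)\ge\beta-\eta,\qquad F(\theta,0)\le q(v)\le q(0)+\eta.$$
The bound on $\|v\|$ in (2) proves the claim.

2. Regard $S$ as a matrix with columns $g$. On $v+\langle S\rangle$, the upper level objective equals, up to a constant,
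$$\lambda^\top S^\top ES\lambda+(2Ev+d)^\top S\lambda,\qquad\lambda\in\Lambda^S.$$
This quadratic program is bounded below, and its matrices are rational when its variables are integer. Apply Proposition 1 to it. As there are only finitely many sets $S$, it has a minimizer with $\|\lambda\|\le\kappa(1+\|v\|+\|d\|)$. If $E=0$, then $\lambda=0$ is a minimizer. Thus some point of $C(\theta)$ within the asserted ball is at least as good as $y$. Since $C(\theta)$ is closed, the infimum is attained in that ball. ∎

Let $D_f$ denote the set of discontinuities of $f:X\times\Xi\to\mathbb R$.

**Theorem 1.** *Assume (A1)–(A3) and either (L1) or (L2). Then, in both the optimistic and the pessimistic approach:*

**(G)** *For every bounded $B\subseteq X$, the quotient $|f(x,z)|/(1+\|z\|^\gamma)$ is bounded on $B\times\Xi$.*

*In particular, $Q$ is finite on $X\times\mathcal M^{\gamma p}$. If $x_0\in X$ and $\mu\in\mathcal M$ satisfy $(\delta_{x_0}\otimes\mu)(D_f)=0$, then $Q|_{X\times\mathcal M}$ is continuous at $(x_0,\mu)$.*

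*Proof.* Proposition 2 bounds $|F|$ by $\kappa(1+\|\theta\|^{\gamma_q})$, by $\kappa\|d\|(1+\|\theta\|)$ and by $\kappa(1+\|\theta\|+\|d\|)^2$ in the three cases defining $\gamma$. Hence (A2) implies (G). For $(x_l,\nu_l)\to(x_0,\mu)$, apply Lemma 1 with $f_l=f(x_l,\cdot)$ and $\tilde f_l=f(x_0,\cdot)$. ∎

**Remark 2.** Theorems 1 and 2 of [3] are special cases. Their uniqueness and solvability assumptions enter only by making $f$ finite. The additional boundedness assumptions (O2) and (P2) of [3] are not needed.

**Remark 3.** Finiteness does not imply (G) for cubic objectives, random matrices or irrational data. In each of the following optimistic models, $f$ is finite but unbounded near $z=0$.

- The follower's solution set is $\{y\in\mathbb R^3\mid y_1=z^4,\ y_2=z\}$, and $q(y)=y_1y_3^2-2y_2y_3$. Then $f=-z^{-2}$ for $z\ne0$.
- The follower minimizes $z^4y^2-2zy$ over $\mathbb R$, and $q(y)=|y|$. Then $f=|z|^{-3}$ for $z\neq0$.
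- The follower solves $y_1+\sqrt2\,y_2=z$ in $\mathbb Z^2$, with $\Xi=\mathbb Z+\sqrt2\,\mathbb Z$ and $q(y)=\|y\|$.

## 5. Lower level problem with discontinuous solutions

The null set assumption of Theorem 1 can fail at the only decision of interest.

**Example 1.** A toll $x\in[0,2]$ is charged on a road used by two commodities. The first has demand $z$ and a toll-free alternative of unit cost $1$. The second has demand $1$ and an alternative of unit cost $z$. The follower solves
$$\min\{xy_1+y_2+xy_3+zy_4\mid y_1+y_2=z,\ y_3+y_4=1,\ y\ge0\},$$
and the leader minimizes $-x(y_1+y_3)$. In the optimistic approach,
$$f(x,z)=-xz\,1_{\{x\le1\}}-x\,1_{\{x\le z\}}.$$
Let $\mu$ be uniform on $\Xi=[0,2]$ and let $\rho$ be the expectation. Then $Q(x,\mu)=-x1_{\{x\le1\}}-x(1-x/2)$. This function jumps at its unique minimizer $x=1$, and $(\delta_1\otimes\mu)(D_f)=1$. Nevertheless, all stability results below, from Theorem 2 to Corollary 3, that do not require a null set of discontinuities apply to this model.

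The first step is to locate the jumps of $C$. Put
$$\sigma=\begin{cases}1&\text{if }m_1=0\text{ and }D\text{ is positive semidefinite, or if }m_2=0,\\2&\text{otherwise,}\end{cases}$$
and assume

- **(C1)** under (L1), the function $q$ is uniformly continuous.

A *cell* of a finite set of polynomials is a maximal set of points on which each polynomial has constant sign in $\{-1,0,1\}$. The following result of Walkup and Wets [16] is used: a multifunction whose graph is a convex polyhedron has a polyhedral domain, on which it is Lipschitz continuous for the Hausdorff distance $d_\infty$.

**Proposition 3.** *For every $R>0$ there are $L>0$ and a finite set $\Pi_R$ of polynomials in $\theta$, of degree at most $\sigma$, such that*
$$d_\infty\big(C(\theta),C(\theta')\big)\le L\|\theta-\theta'\|\tag{5}$$
*whenever $\theta,\theta'\in\operatorname{dom}C$ have norm at most $R$ and lie in the same cell of $\Pi_R$. Under (C1), for each cell, $F$ is uniformly continuous on the set of all $(\theta,d)$ with $\theta$ in that cell, $\|\theta\|,\|d\|\le R$ and $F(\theta,d)$ finite. Here $d=0$ under (L1).*

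*Proof.* Consider the finitely many triples $\tau=(\zeta,I,S)$ in which

- $\zeta\in\mathbb Z^{m_1}$ satisfies $\|\zeta\|\le\kappa_0(1+R)$,
- $I\subseteq\{1,\dots,k\}$, and
- $S\subseteq S_0$ satisfies $g^\top Dg'=0$ for all $g,g'\in S$.

Let $N_I=\{w\in\{0\}\times\mathbb R^{m_2}\mid A_Iw=0\}$. Let $T_\tau(\theta)$ be the set of all $v$ that solve
$$(v_1,\dots,v_{m_1})=\zeta,\qquad A_Iv=h_I,\qquad 2Dv+j\perp N_I\tag{6}$$
and also satisfy $Av\le h$ and $(2Dv+j)^\top g=0$ for $g\in S$. The graph of $T_\tau$ is a convex polyhedron.

Two solutions $v,v'$ of (6) differ by an element of $N_I$. Therefore
$$u_j(v')-u_j(v)=\tfrac12\big((2Dv+j)+(2Dv'+j)\big)^\top(v'-v)=0.$$
System (6) has a fixed matrix and a right-hand side affine in $\theta$. The pseudoinverse thus provides an affine map $\bar v_\tau(\theta)$ that solves (6) whenever (6) is solvable. If $m_2=0$, take $\bar v_\tau\equiv\zeta$. The function $\pi_\tau(\theta)=u_j(\bar v_\tau(\theta))$ is a polynomial of degree at most two, and of degree at most one if $m_2=0$. By (4), the set $T_\tau(\theta)+\langle S\rangle$ is feasible, and $u_j$ equals $\pi_\tau(\theta)$ on it.

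Let $\theta\in\operatorname{dom}C$, $\|\theta\|\le R$ and $y\in C(\theta)$. Choose $v$ and $S$ by Proposition 1. Let $\zeta$ be the integer components of $v$ and let $I$ be its active set. For $w\in N_I$, the points $v\pm tw$ are feasible for small $t$, so optimality of $v$ gives (6). Hence $y\in T_\tau(\theta)+\langle S\rangle$. It follows that
$$C(\theta)=\bigcup_{\tau=(\zeta,I,S)\in J(\theta)}\big(T_\tau(\theta)+\langle S\rangle\big),\tag{7}$$
where $J(\theta)$ consists of the triples that minimize $\pi_\tau(\theta)$ subject to $T_\tau(\theta)\ne\emptyset$.

Let $\Pi_R$ consist of all differences $\pi_\tau-\pi_{\tau'}$ and of finitely many affine functions describing the polyhedra $\operatorname{dom}T_\tau$. Then $J$ is constant on each cell, and (5) follows from (7) and [16].

If $m_1=0$ and $D$ is positive semidefinite, the Karush–Kuhn–Tucker conditions give instead
$$C(\theta)=\bigcup_I\big\{y\ \big|\ Ay\le h,\ A_Iy=h_I,\ -(2Dy+j)\in\operatorname{cone}\{A_i^\top\mid i\in I\}\big\}.$$
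Each member of this union has a convex polyhedral graph. The affine functions describing their domains therefore suffice for (5).

Under (L1) and (C1), uniform continuity of $F$ follows directly from (5). Under (L2), let $y$ be the minimizer for $(\theta,d)$ given by Proposition 2, and choose $y'\in C(\theta')$ with $\|y-y'\|\le L\|\theta-\theta'\|$. Both points lie in a ball that depends only on $R$. As $(y,d)\mapsto y^\top Ey+d^\top y$ is Lipschitz continuous on bounded sets,
$$F(\theta',d')\le F(\theta,d)+L'\big(\|\theta-\theta'\|+\|d-d'\|\big)$$
for a constant $L'$. Interchanging the two arguments completes the proof. ∎

In particular, under (C1), the measurability in (A3) is automatic when $c,d,j,h$ are Borel in $z$. Proposition 3 also provides a test for the null set assumption.

**Corollary 1.** *Assume (C1), and let $c,d,j,h$ be continuous. Let $x_0\in X$ and $\mu\in\mathcal M$. Suppose that every polynomial $\pi$ of degree at most $\sigma$ either vanishes on $\theta(X\times\Xi)$ or satisfies $\pi(\theta(x_0,z))\ne0$ for $\mu$-almost all $z$. Then $Q|_{X\times\mathcal M}$ is continuous at $(x_0,\mu)$.*

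*Proof.* The set $\Pi=\bigcup_{R\in\mathbb N}\Pi_R$ is countable. For $\mu$-almost every $z$, each function $\pi\circ\theta$ with $\pi\in\Pi$ therefore has constant sign near $(x_0,z)$. By Proposition 3, $f$ is continuous at such a point, and Theorem 1 applies. ∎

To go beyond joint continuity, fix a finite-dimensional space $V$ of continuous functions on $\Xi$. Assume that $V$ contains the constants and that each of its elements is bounded by a multiple of $1+\|z\|^{\gamma_V}$, for some $\gamma_V>0$. The main example is the space of affine functions. Put $V^1=V$, and let $V^2$ be the span of all products of two elements of $V$. Assume that

- **(C2)** for every $x\in X$, the components of $j(x,\cdot)$ and $h(x,\cdot)$ belong to $V$, and
- **(C3)** for every bounded $B\subseteq X$, the functions $c(x,\cdot)$ and $d(x,\cdot)$, $x\in B$, are equicontinuous at each point of $\Xi$.

For a space $W$ of continuous functions on $\Xi$, call a probability measure $\mu$ *$W$-regular* if
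$$\mu\big(\operatorname{bd}\{z\in\Xi\mid P(z)=0\}\big)=0\qquad\text{for all }P\in W,$$
the boundary being taken in $\Xi$.

**Remark 4.** Let $\Xi=\mathbb R^s$ and let $V$ consist of the affine functions. Then $V^1$-regularity means that hyperplanes are null sets. Likewise, $V^2$-regularity means that quadrics, that is, zero sets of nonzero polynomials of degree at most two, are null sets. For any $\Xi$, absolutely continuous measures are regular for every space of polynomials. If all points of $\Xi$ are isolated, every measure is regular.

The next lemma is a sequential uniformity statement in the spirit of [9] and [1].

**Lemma 3.** *Let $W$ be finite-dimensional and let $\mu$ be $W$-regular. Every sequence $(P_l)$ in $W$ has a subsequence along which, for $\mu$-almost every $z$ and all $z_l\to z$ in $\Xi$,*
$$\operatorname{sign}P_l(z_l)=\operatorname{sign}P_l(z)\qquad\text{for all large }l.$$

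*Proof.* Let $\mathcal O$ be a countable base of nonempty open subsets of $\Xi$. For each $O\in\mathcal O$, choose a norm on the finite-dimensional space $W|_O$. A diagonal argument gives a subsequence along which, for every $O$, one of two alternatives holds:

1. $P_l|_O=0$ for all large $l$.
2. The normalized restrictions $P_l|_O/\|P_l|_O\|$ converge to $P_O|_O\ne0$ for some $P_O\in W$.

Let $z$ lie outside the null set $\bigcup_O\operatorname{bd}\{P_O=0\}$, where the union runs over the sets $O$ of the second kind. Among the base sets containing $z$, choose $O$ such that $\{P\in W\mid P|_O=0\}$ has maximal dimension. By maximality, every element of $W$ that vanishes near $z$ vanishes on $O$.

In the first alternative the assertion is clear. In the second, $P_O$ does not vanish identically near $z$. Since $z\notin\operatorname{bd}\{P_O=0\}$, this forces $P_O(z)\ne0$. Convergence in $W|_O$ is locally uniform, so both signs eventually equal $\operatorname{sign}P_O(z)$. ∎

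**Theorem 2.** *Assume (A1)–(A3), either (L1) or (L2), and (C1)–(C3). Let $\mathcal M\subseteq\mathcal M^{\gamma p}$ be locally uniformly $\|\cdot\|^{\gamma p}$-integrating, and let $\mu\in\mathcal M$ be $V^\sigma$-regular. Then, in both the optimistic and the pessimistic approach, every nonempty bounded $B\subseteq X$ satisfies*
$$\sup_{x\in B}|Q(x,\nu)-Q(x,\mu)|\to0\qquad\text{as }\nu\to\mu\text{ weakly in }\mathcal M.$$

*Proof.* Otherwise there are $x_l\in B$ and $\nu_l\to\mu$ in $\mathcal M$ such that $|Q(x_l,\nu_l)-Q(x_l,\mu)|$ stays bounded away from zero. Write $\theta_l=\theta(x_l,\cdot)$ and $d_l=d(x_l,\cdot)$.

By (A2), the functions $\theta_l$ are pointwise bounded. Finitely many point evaluations define a norm on $V$, so (C2) implies that their components are bounded in $V$. In particular, the $\theta_l$ are equicontinuous.

For each $\pi$ in the countable set $\Pi=\bigcup_{R\in\mathbb N}\Pi_R$, the functions $\pi\circ\theta_l$ belong to $V^\sigma$. By Lemma 3 and a diagonal argument, pass to a subsequence for which the conclusion of that lemma holds for all $\pi\in\Pi$, outside a single $\mu$-null set.

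Take $z$ outside this set, and let $z_l\to z$. By (A2), some $R\in\mathbb N$ bounds the norms of $\theta_l(z)$, $\theta_l(z_l)$, $d_l(z)$ and $d_l(z_l)$ for all $l$. For large $l$, the points $\theta_l(z)$ and $\theta_l(z_l)$ lie in the same cell of $\Pi_R$. The cell may vary with $l$, but there are only finitely many cells. Equicontinuity and Proposition 3 therefore give
$$F\big(\theta_l(z_l),d_l(z_l)\big)-F\big(\theta_l(z),d_l(z)\big)\to0.$$
With (C3), it follows that $f(x_l,z_l)-f(x_l,z)\to0$. By (G), Lemma 1 applies to $f_l=\tilde f_l=f(x_l,\cdot)$. It yields $Q(x_l,\nu_l)-Q(x_l,\mu)\to0$, a contradiction. ∎

**Remark 5.** Continuity of $q$ cannot replace (C1). Let $\Gamma\subset[0,1]$ be closed, nowhere dense and of positive Lebesgue measure. Let the follower's solution set be $\{z\}\times\mathbb R$, and put $c=0$ and
$$q(y)=-\min\{1,\ |y_2|\operatorname{dist}(y_1,\Gamma)\}.$$
For the optimistic approach and the expectation, $Q(x,\nu)=\nu(\Gamma)-1$. This is weakly discontinuous at the uniform distribution on $[0,1]$. The example also meets the hypotheses of [3, Corollary 2], so that corollary needs a further assumption such as (C1).

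The regularity assumption in Theorem 2 cannot be weakened. Denote the optimal value by $\varphi(\nu)=\inf_{x\in X}Q(x,\nu)$.

**Theorem 3.** *Let $\rho$ be nonconstant, fix either approach, and let $\sigma\in\{1,2\}$. Suppose that the probability measure $\mu$ on $\Xi$ is not $V^\sigma$-regular. Then there are*

- *a model satisfying (A1)–(A3), (L1) and (C1)–(C3), with $X=\{0\}$, linear $q$, bounded $f$ and $\gamma=\gamma_V$, and*
- *probability measures $\nu_l\to\mu$ on $\Xi$ that coincide with $\mu$ outside a fixed bounded set,*

*such that $\varphi(\nu_l)\not\to\varphi(\mu)$. For $\sigma=1$, the lower level can be chosen as a linear program or as a purely integer linear program. For $\sigma=2$, it can be chosen as a continuous quadratic program or as a linear program with one binary variable.*

*Proof.* Choose $P\in V^\sigma$ with $\mu(\operatorname{bd}\{P=0\})>0$. Write $P=a^\top b$, where $a$ and $b$ are vectors with components in $V$. For $N\in\mathbb N$, consider the bounded open subset
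$$O=\{z\in\Xi\mid\|z\|<N,\ \|a(z)\|_\infty<N,\ \|b(z)\|_\infty<N\}$$
of $\Xi$. After replacing $P$ by $-P$ if necessary, and choosing $N$ large, the set
$$\Gamma=O\cap\{P=0\}\cap\operatorname{cl}\{P>0\}$$
satisfies $\mu(\Gamma)\ge1/N$.

*Step 1: the lower level.* In each case a problem is constructed that is solvable for all $z$ and has a variable $t$ lying in $[0,1]$ at all solutions. The least value $f_0(z)$ of $t$ over the solution set will satisfy
$$f_0=1_{\{P>0\}}\quad\text{on }O.\tag{8}$$
Below, $e$ is the vector of ones.

For $\sigma=1$, minimize $-P(z)t$ over $t\in[0,1]$ or over $t\in\{0,1\}$.

For $\sigma=2$ and continuous variables, put
$$\alpha=\big(1,\tfrac{a+b}2,-\tfrac{a+b}2\big),\qquad\beta=\big(1,\tfrac{a-b}2,-\tfrac{a-b}2\big).$$
The positive parts satisfy $\|\alpha_+\|^2-\|\beta_+\|^2=P$. Minimize
$$\|w\|^2-2\alpha^\top w+\|w'\|^2-2\beta^\top w'+3(e^\top w)(e^\top w')\qquad\text{over }w,w'\ge0.$$
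The objective is coercive on the orthant. If $w\neq0$ and $w'\neq0$, small steps in both directions along $(w/e^\top w,\,-w'/e^\top w')$ are feasible. The quadratic coefficient along this line is at most $1+1-3<0$, so the point is not optimal. The only candidates are thus $(\alpha_+,0)$ and $(0,\beta_+)$, with values $-\|\alpha_+\|^2$ and $-\|\beta_+\|^2$. Taking $t=w_1$ gives (8).

For $\sigma=2$ and one binary variable $t$, minimize $-a^\top w+Ne^\top w'$ subject to
$$|w_i|\le Nt,\qquad|w_i-b_i|\le N(1-t)+w_i',\qquad w'\ge0.$$
This problem is solvable for all $z$. On $O$, its optimal value is $0$ for $t=0$. For $t=1$ it is $-P$, attained at $w=b$, because $|a_i|,|b_i|<N$. Again (8) holds.

*Step 2: the perturbation.* Let $Z$ be a random vector on $\Omega$ with law $\mu$, and fix a sequence that is dense in $O\cap\{P>0\}$. If $Z\in\Gamma$, let $Z_l$ be the first member of that sequence at distance less than $1/l$ from $Z$. Otherwise put $Z_l=Z$. The laws $\nu_l$ of $Z_l$ converge weakly to $\mu$ and coincide with $\mu$ outside $O$. By (8),
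$$f_0(Z_l)=f_0(Z)+1_\Gamma(Z).\tag{9}$$

*Step 3: the upper level.* Since $\rho$ is nonconstant, continuous and nondecreasing, its restriction to the constants is nonconstant. Being convex, this restriction is unbounded above. Choose $H>0$ with $\rho(H/N)>\rho(0)$, and put $\Delta=H1_\Gamma(Z)$.

Partition $\Omega$ into sets $\Omega_1,\dots,\Omega_N$ of probability $1/N$ with $\Omega_1\subseteq\{Z\in\Gamma\}$. Monotonicity, law invariance and convexity give
$$\rho(\Delta)\ge\rho(H1_{\Omega_1})=\frac1N\sum_{i=1}^N\rho(H1_{\Omega_i})\ge\rho(H/N)>\rho(0).$$
By continuity, there is $\eta>0$ such that $\rho(\xi+\Delta)>\rho(\xi)$ whenever $\|\xi\|_p<\eta$.

In the optimistic approach, take $q=Ht$, so that $f=c+Hf_0$. Bounded continuous functions are dense in $L^p(\mu)$. Choose such a function $c$ for which $\xi=c(Z)+Hf_0(Z)$ has norm less than $\eta$. By (9) and dominated convergence,
$$\varphi(\nu_l)\to\rho(\xi+\Delta)>\rho(\xi)=\varphi(\mu).$$

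In the pessimistic approach, take $q=-Ht$, so that $f=c-Hf_0$. Choose $c$ such that $\xi=c(Z)-Hf_0(Z)-\Delta$ has norm less than $\eta$. Then $\varphi(\nu_l)\to\rho(\xi)<\rho(\xi+\Delta)=\varphi(\mu)$. ∎

If $\mu\in\mathcal M^{\gamma_Vp}$, the set $\{\mu,\nu_1,\nu_2,\dots\}$ in Theorem 3 is locally uniformly $\|\cdot\|^{\gamma_Vp}$-integrating. All assumptions of Theorem 2 other than regularity are then fulfilled.

## 6. Implications

For $\varepsilon\ge0$, let $\psi_\varepsilon(\nu)=\{x\in X\mid Q(x,\nu)\le\varphi(\nu)+\varepsilon\}$.

**Corollary 2.** *Let the assumptions of Theorem 2 hold, and let $X$ be bounded. Then $\varphi|_{\mathcal M}$ is finite and continuous at $\mu$. For every $\eta>0$, all $\nu\in\mathcal M$ sufficiently close to $\mu$ satisfy*
$$\psi_\varepsilon(\nu)\subseteq\psi_{\varepsilon+\eta}(\mu)\quad\text{and}\quad\psi_\varepsilon(\mu)\subseteq\psi_{\varepsilon+\eta}(\nu)\qquad\text{for all }\varepsilon\ge0.$$

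*Proof.* Finiteness follows from (G) and the monotonicity of $\rho$. By Theorem 2, $\sup_X|Q(\cdot,\nu)-Q(\cdot,\mu)|\le\eta/2$ for $\nu$ near $\mu$. This implies $|\varphi(\nu)-\varphi(\mu)|\le\eta/2$ and both inclusions. ∎

Corollary 2, Theorem 3 and Remark 4 give the classification stated in the introduction. Its necessity part concerns the model classes: an individual model may well be stable at a measure that is not regular. For instance, let $\mu$ be uniform on a circle in $\Xi=\mathbb R^2$, and consider affine data and bounded $X$. Under the remaining assumptions of Theorem 2, the optimal value is stable at $\mu$ for every convex continuous follower and for every purely integer follower. It is unstable for some linear follower with one binary variable.

Exact solutions are stable in the optimistic continuous case, even though $Q(\cdot,\mu)$ may jump.

**Corollary 3.** *Let the assumptions of Theorem 2 hold in the optimistic approach. Assume that $m_1=0$, that $X$ is compact, and that $c,d,j,h$ are continuous in $x$. Then $\psi_0(\nu)\ne\emptyset$ for every $\nu\in\mathcal M$, and $\psi_0|_{\mathcal M}$ is upper semicontinuous at $\mu$.*

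*Proof.* Let $\theta_l\to\theta$ in $\operatorname{dom}C$. By [16], every point of $\Phi(h)$ is a limit of points of $\Phi(h_l)$. Hence limits of points of $C(\theta_l)$ belong to $C(\theta)$.

This makes $f(\cdot,z)$ lower semicontinuous. Under (L2), it suffices to take cluster points of the bounded minimizers from Proposition 2. Under (L1), choose $y_l\in C(\theta_l)$ with $q(y_l)\le F(\theta_l,0)+1/l$, and write $y_l=v_l+w_l$ with $w_l\in\langle S_l\rangle$, as in (2). Pass to a subsequence that realizes $\liminf F(\theta_l,0)$ and along which $S_l=S$ and $v_l\to v$. Then $v+\langle S\rangle\subseteq C(\theta)$, and (C1) gives
$$F(\theta,0)\le q(v+w_l)=q(y_l)+o(1).$$

Now let $x_l\to x$ in $X$, and let $Z$ have law $\nu\in\mathcal M$. By (G), the variables $\xi_l=\inf_{i\ge l}f(x_i,Z)$ converge in $L^p$ to a limit $\xi\ge f(x,Z)$. Consequently,
$$\liminf_{l\to\infty} Q(x_l,\nu)\ge\lim_{l\to\infty}\rho(\xi_l)=\rho(\xi)\ge Q(x,\nu).$$
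Thus $Q(\cdot,\nu)$ is lower semicontinuous and attains its minimum on $X$.

Finally, let $O\supseteq\psi_0(\mu)$ be open. Compactness and lower semicontinuity give $\psi_\eta(\mu)\subseteq O$ for some $\eta>0$. By Corollary 2, $\psi_0(\nu)\subseteq O$ for all $\nu\in\mathcal M$ near $\mu$. ∎

## REFERENCES

[1] P. Billingsley and F. Topsøe, *Uniformity in weak convergence*, Z. Wahrscheinlichkeitstheorie verw. Gebiete, 7 (1967), pp. 1–16.

[2] J. Burtscheidt, M. Claus, and S. Dempe, *Risk-averse models in bilevel stochastic linear programming*, SIAM J. Optim., 30 (2020), pp. 377–406.

[3] M. Claus, *On stability in risk averse stochastic bilevel programming*, Preprint SM-UDE-798, Universität Duisburg-Essen, 2016.

[4] M. Claus, *On continuity in risk-averse bilevel stochastic linear programming with random lower level objective function*, Oper. Res. Lett., 49 (2021), pp. 412–417.

[5] M. Claus, *Existence of solutions for a class of bilevel stochastic linear programs*, European J. Oper. Res., 299 (2022), pp. 542–549.

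[6] M. Claus, V. Krätschmer, and R. Schultz, *Weak continuity of risk functionals with applications to stochastic programming*, SIAM J. Optim., 27 (2017), pp. 91–109.

[7] A. Del Pia, S. S. Dey, and M. Molinaro, *Mixed-integer quadratic programming is in NP*, Math. Program., 162 (2017), pp. 225–240. Numbering as in arXiv:1407.4798.

[8] H. D. Nguyen, J. Westerhout, and X. Guo, *On rates of convergence for sample average approximations without smoothness*, arXiv:2604.25153, 2026.

[9] R. Ranga Rao, *Relations between weak and uniform convergence of measures with applications*, Ann. Math. Statist., 33 (1962), pp. 659–680.

[10] W. Römisch and S. Vigerske, *Quantitative stability of fully random mixed-integer two-stage stochastic programs*, Optim. Lett., 2 (2008), pp. 377–388.

[11] J. O. Royset, *On stability in optimistic bilevel optimization*, arXiv:2408.13323, 2024.

[12] A. Ruszczyński and A. Shapiro, *Optimization of convex risk functions*, Math. Oper. Res., 31 (2006), pp. 433–452.

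[13] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[14] R. Schultz, *Rates of convergence in stochastic programs with complete integer recourse*, SIAM J. Optim., 6 (1996), pp. 1138–1152.

[15] L. Tian and J. O. Royset, *Approximating Rockafellians mitigate distributional perturbations: Discontinuous integrands and chance-constrained applications*, arXiv:2507.15801, 2025.

[16] D. W. Walkup and R. J.-B. Wets, *A Lipschitzian characterization of convex polyhedra*, Proc. Amer. Math. Soc., 23 (1969), pp. 167–173.
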